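# How Often Can the Empirical Kernel Mean Be Beaten, and by How Much?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shrinkage can lower the mean squared error of the empirical kernel mean. Muandet et al. (2016) observed in simulations that the size of this improvement competes with the probability of improving on a single sample. We determine the limits of this trade-off over all estimators. For every continuous $c_0$-universal kernel on $\mathbb R^d$, the supremum of the probabilities of improvement that can be guaranteed for all non-atomic distributions is exactly $1-n!/n^n$. For kernels of Sobolev smoothness $s$ and densities in an $L^2$ ball, we find, up to constants, the largest reduction in squared error that can be guaranteed with probability $q$, for all $n$ and all $q\in[1/2,1]$. If $s<d$, it has order $n^{-2s/d}$ for every $q$. If $s>d$, it has order $n^{-2}$ at $q=1/2$, order $n^{-1-s/d}$ at each fixed $q\in(1/2,1)$, and order $n^{-2s/d}$ at $q=1$. For the Gaussian kernel, no estimator guarantees a reduction of polynomial size with probability $0.51$.

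## 1. Introduction

Let $k$ be a bounded continuous kernel on $\mathbb R^d$ with reproducing kernel Hilbert space (RKHS) $\mathscr H$. The kernel mean of a distribution $\mathbb P$, and its estimate from an i.i.d. sample $X=(x_1,\dots,x_n)$, are
$$\mu\triangleq\int k(x,\cdot)\,d\mathbb P(x),\qquad \hat\mu\triangleq\frac1n\sum_{i=1}^nk(x_i,\cdot).$$
This paper studies the *gain* that another estimator $\tilde\mu$ realizes on the sample at hand,
$$\mathcal G(\tilde\mu)\triangleq\|\hat\mu-\mu\|_{\mathscr H}^2-\|\tilde\mu-\mu\|_{\mathscr H}^2 .$$

Earlier theory for kernel mean shrinkage concentrates on the expectation of $\mathcal G$. Theorem 5 of Muandet et al. (2016) gives estimators $(1-\alpha)\hat\mu$ whose expected gain is positive, of order $n^{-2}$, whenever the characteristic function of $\mathbb P$ lies in a suitable $L^2$ ball. The same paper proves oracle inequalities with remainder $O(n^{-3/2})$ for two data-dependent choices of $\alpha$, called B-KMSE and R-KMSE. Utpala and Sriperumbudur (2022) reduced the remainder for B-KMSE to $O(n^{-2})$, and Blanchard et al. (2024) bounded relative risks in terms of the effective dimension. The minimax bound of Tolstikhin et al. (2017) shows that the rate $n^{-1/2}$ cannot be improved, but it does not resolve differences of this size.

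A positive expected gain says little about a single sample. For this reason, Muandet et al. (2016, Section 6.1.2 and Figure 3(b)) also measured the *probability of improvement*, that is, the probability that $\mathcal G>0$. In their experiment, stronger shrinkage at first raises the expected gain while lowering this probability. They give no theory for the effect. We ask how large the probability can be made, and whether the trade-off is a feature of their estimators or of the problem itself.

Comparing estimators by this probability goes back to Pitman (1937). Sen et al. (1989) showed that Stein rules dominate under this criterion in normal models. Biau and Yatracos (2012) showed that shrinking a variance estimate can lower its risk and yet make it worse on most samples. The closest formulation to ours is that of Trippe et al. (2022), who construct high-probability lower bounds on the difference in loss between two given estimators, mainly in Gaussian models. Optimal second-order improvements in *risk* over the empirical distribution function were studied by Golubev and Levit (1996). We know of no earlier result on the best attainable probability of improvement for kernel means, or on the best gain at a given probability.

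### 1.1 Contributions

1. In Section 2 (Theorem 2), we show that the optimal distribution-free probability of improvement is $1-n!/n^n$, whatever the universal kernel and the dimension. The corresponding guarantee for B-KMSE and R-KMSE is asymptotically at most $1/2$.
2. In Section 3 (Theorem 4), we determine the optimal trade-off between probability and gain for Sobolev kernels, on the classes of distributions used by Muandet et al. (2016). The impossibility bound holds for all estimators, and explicit estimators attain it up to constants. The trade-off disappears when $s<d$.
3. For the Gaussian kernel (Example 2), we deduce that a gain of polynomial size cannot be guaranteed even with probability $1/2+n^{-1/2+\eta}$, for any $\eta\in(0,1/2)$.

The longer proofs are collected in Section 4.

## 2. The Probability of Improvement

We first fix notation and reduce the problem to a choice of direction. We then treat the distribution-free case.

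### 2.1 Definitions & Notation

An *estimator* is a measurable map from samples to $\mathscr H$. A *direction* is an estimator with values in the unit ball. For a function $u$, which may depend on the sample, we write $\mathbb Pu\triangleq\int u\,d\mathbb P$ and
$$S_{\mathbb P}(u)\triangleq\sum_{i=1}^nu(x_i)-n\,\mathbb Pu .$$
For $u\in\mathscr H$ this equals $n\langle u,\hat\mu-\mu\rangle_{\mathscr H}$.

The kernel is *$c_0$-universal* if $\mathscr H$ is a dense subspace of $C_0(\mathbb R^d)$. Gaussian, Laplace and Matérn kernels have this property (Sriperumbudur et al., 2011). We write $H^s$ for the $L^2$-Sobolev space on $\mathbb R^d$, $\|\cdot\|_r$ for the $L^r$ norm, and $\Phi$ for the standard normal distribution function. For $B>0$, let
$$\mathscr P_B\triangleq\{\mathbb P:\ \mathbb P\text{ has a density }p\text{ with }\|p\|_2^2\le B\}.$$
By Plancherel's theorem, the classes in Theorem 5 of Muandet et al. (2016) have this form.

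The positive constants $c,C$ may change from line to line and depend only on $k,s,d,B$. The same holds for the constants implicit in $\asymp$. We use the inequalities of Hoeffding, McDiarmid and Efron–Stein in their standard forms (Boucheron et al., 2013).

### 2.2 Improvement as a Choice of Direction

Improving on $\hat\mu$ amounts to finding a function whose sample average exceeds its true mean.

**Proposition 1.** *Let $t>0$. For every estimator $\tilde\mu$ there is a direction $u$ such that, for all $\mathbb P$, $\mathcal G(\tilde\mu)\ge t^2/n^2$ implies $S_{\mathbb P}(u)\ge t$. Conversely, for every direction $u$, $S_{\mathbb P}(u)\ge t$ implies $\mathcal G(\hat\mu-tu/n)\ge t^2/n^2$.*

**Proof.** For $g\in\mathscr H$,
$$\mathcal G(\hat\mu-g)=\tfrac2nS_{\mathbb P}(g)-\|g\|_{\mathscr H}^2. \tag{1}$$
This gives the second claim. For the first, put $g=\hat\mu-\tilde\mu$ and $u=g/\|g\|_{\mathscr H}$, with $u=0$ if $g=0$, and use $t^2/n^2+\|g\|^2_{\mathscr H}\ge2t\|g\|_{\mathscr H}/n$. ∎

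### 2.3 The Distribution-Free Optimum

Let $r(X)\triangleq\frac13\min_{i\ne j}|x_i-x_j|$. When $r(X)>0$, define
$$\Lambda_X(y)\triangleq\sum_{i=1}^n\Big(1-\frac{|y-x_i|}{r(X)}\Big)_+ .$$
This function attains its maximum, one, at every observation. Suppose $k$ is $c_0$-universal, fix $\varepsilon\in(0,1)$, and put $\delta=\varepsilon/n^2$. Let $u_X$ be the first element of a fixed dense sequence in $\mathscr H$ that satisfies $\|u_X-\Lambda_X\|_\infty\le\delta/4$. Define
$$\tilde\mu_\varepsilon\triangleq\hat\mu-\frac{\delta\,u_X}{2\|u_X\|_{\mathscr H}^2},$$
and set $\tilde\mu_\varepsilon=\hat\mu$ if $r(X)=0$.

**Theorem 2.** *Let $k$ be $c_0$-universal and $n\ge2$.*

*(i) For every non-atomic $\mathbb P$, $\ \mathbb P^n\{\mathcal G(\tilde\mu_\varepsilon)>0\}\ge1-e^{\varepsilon}n!/n^n$.*

*(ii) For every estimator $\tilde\mu$, the infimum of $\mathbb P^n\{\mathcal G(\tilde\mu)>0\}$ over distributions with smooth, compactly supported densities is at most $1-n!/n^n$.*

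*Consequently,*
$$\sup_{\tilde\mu}\ \inf_{\mathbb P\ \text{non-atomic}}\ \mathbb P^n\big\{\|\tilde\mu-\mu\|_{\mathscr H}<\|\hat\mu-\mu\|_{\mathscr H}\big\}=1-\frac{n!}{n^n}.$$

**Proof.** See Section 4.1. ∎

**Remark 3.**

(i) The optimum is $1/2$ for $n=2$, $7/9$ for $n=3$, and above $0.9996$ for $n=10$. Three observations therefore suffice for a uniform margin over $1/2$, and two do not.

(ii) Consider $(1-\alpha)\hat\mu$ with any data-dependent $\alpha\ge0$, such as B-KMSE or R-KMSE. By (1), improvement requires $\langle\hat\mu,\hat\mu-\mu\rangle_{\mathscr H}>0$. After multiplication by $\sqrt n$, this variable converges in law to $\mathcal N(0,\operatorname{Var}\mu(x_1))$. The variance is positive when $\mathbb P$ has full support, since $\mu$ is a nonzero element of $C_0(\mathbb R^d)$. The probability of improvement is then at most $1/2+o(1)$.

(iii) The proof also gives $\mathbb P^n\{\mathcal G(\tilde\mu_\varepsilon)<0\}\le e^\varepsilon n!/n^n$ for every $\mathbb P$, with or without atoms.

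## 3. The Trade-off between Probability and Gain

The gain in Theorem 2 can be very small. To account for its size, define
$$G_n(q)\triangleq\sup\Big\{g\ge0:\ \text{some }\tilde\mu\text{ satisfies }\ \mathbb P^n\{\mathcal G(\tilde\mu)\ge g\}\ge q\ \text{ for all }\mathbb P\in\mathscr P_B\Big\}.$$
Given $s>d/2$, put $\gamma\triangleq s/d$ and $z_q\triangleq\Phi^{-1}(q)$, with $z_1=\infty$. Let
$$J_q\triangleq\min\{n,\ 1+\sqrt n\,z_q\},\qquad T(J)\triangleq\int_J^{2n}y^{-\gamma}\,dy\quad(1\le J\le n).$$

**Theorem 4.** *Let $s>d/2$ and $B>0$. The following hold for all $n\ge1$ and all $q\in[1/2,1]$.*

*(i) If $\mathscr H$ embeds continuously in $H^s$, then $G_n(q)\le C\,T(J_q)^2/n^2$.*

*(ii) If $H^s$ embeds continuously in $\mathscr H$, then $G_n(q)\ge c\,T(J_q)^2/n^2$.*

*In particular, if $\mathscr H=H^s$ with equivalent norms, then*
$$G_n(q)\asymp\begin{cases}n^{-2s/d},&s<d,\\ n^{-2}\log^2(2n/J_q),&s=d,\\ n^{-2}J_q^{\,2-2s/d},&s>d.\end{cases}$$

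**Proof.** See Sections 4.2 and 4.3. ∎

**Remark 5.**

(i) The formula has a simple interpretation. A bounded function $u$ fitted to the sample on $J$ cells can have $S_{\mathbb P}(u)$ with mean of order $J$ and fluctuations of order $\sqrt n$. Success with probability $q$ thus calls for about $\sqrt n\,z_q$ cells. Such a function has norm of order $J^\gamma$, so the normalized excess is $J^{1-\gamma}$. Using more cells is costly when $\gamma>1$ and beneficial when $\gamma<1$. Part (i) shows that no estimator avoids the cost.

(ii) The estimators in part (ii) use the value of $B$, as does the estimator in Theorem 5 of Muandet et al. (2016).

**Example 1 (Matérn kernels).** The Matérn kernel of order $\nu$ has $s=\nu+d/2$, so the transition occurs at $\nu=d/2$. The Laplace kernel is the case $\nu=1/2$. Theorem 4 gives the following orders for $G_n(q)$.

| Kernel | $q=1/2$ | fixed $q\in(1/2,1)$ | $q=1$ |
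|---|---|---|---|
| Laplace, $d\ge2$ | $n^{-1-1/d}$ | $n^{-1-1/d}$ | $n^{-1-1/d}$ |
| Laplace, $d=1$ | $n^{-2}\log^2n$ | $n^{-2}\log^2n$ | $n^{-2}$ |
| Matérn $3/2$, $d=1$ | $n^{-2}$ | $n^{-3}$ | $n^{-4}$ |

In the first row, the gain attainable with certainty is polynomially larger than the expected gain $n^{-2}$ guaranteed by scalar shrinkage.

**Example 2 (Gaussian kernel).** Here $\mathscr H$ embeds in $H^s$ for every $s$. If $q_n\ge1/2+n^{-1/2+\eta}$ with $0<\eta<1/2$, then $J_{q_n}\ge n^\eta$. Part (i) gives
$$G_n(q_n)=O(n^{-M})\quad\text{for every }M.$$
Thus strict improvement is possible with probability exponentially close to one, by Theorem 2. Yet for large $n$, no estimator guarantees a gain of $n^{-100}$ with probability $0.51$ throughout $\mathscr P_B$.

## 4. Proofs

We will use the following elementary properties of the decreasing function $T$:
$$T(J)\ge c\max\{J^{1-\gamma},n^{1-\gamma}\},\qquad T(J)\asymp T(J')\ \text{ whenever }J\asymp J'. \tag{2}$$

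### 4.1 Proof of Theorem 2

**Part (i).** Let $U(X)$ be the union of the $n$ disjoint open balls of radius $r(X)>0$ around the observations. If $\mathbb P(U(X))\le1-\delta$, then $S_{\mathbb P}(\Lambda_X)\ge n\delta$, so $S_{\mathbb P}(u_X)\ge n\delta/2$. By (1), the gain is then at least $\delta^2/(4\|u_X\|_{\mathscr H}^2)>0$.

For $\rho>0$, we bound the probability of
$$\mathcal A_\rho\triangleq\{X:\ r(X)\ge\rho,\ \mathbb P(U(X))>1-\delta\}.$$
If this set is nonempty, fix $X'\in\mathcal A_\rho$ with $r(X')\le\frac32\inf_{\mathcal A_\rho}r$. The points of any $X\in\mathcal A_\rho$ are at distance at least $3r(X)\ge2r(X')$ from each other. Hence no two of them lie in the same ball of $U(X')$.

The masses of these fixed balls sum to a number in $(1-\delta,1]$. By Maclaurin's inequality, their elementary symmetric polynomial of degree $n-i$ is at most $\binom ni n^{-(n-i)}$. Summing over the number $i$ of observations outside $U(X')$ gives
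$$\mathbb P^n(\mathcal A_\rho)\le\sum_{i=0}^n\binom ni\delta^i\,(n-i)!\binom nin^{-(n-i)}\le\frac{n!}{n^n}(1+n\delta)^n\le e^\varepsilon\frac{n!}{n^n}.$$
Let $\rho\downarrow0$. For non-atomic $\mathbb P$ we have $r(X)>0$ almost surely, which proves (i).

**Part (ii).** Draw $y_1,\dots,y_n$ independently and uniformly from $[0,1]^d$. Let $\zeta$ have a smooth density supported in the unit ball. For $0<h<1$, let $\mathbb P$ be the equal mixture of the laws of $y_j+h\zeta$, and draw $X$ from $\mathbb P^n$.

With probability $n!/n^n$, each component is sampled exactly once. On this event,
$$\|\hat\mu-\mu\|_{\mathscr H}\le\omega(h)\triangleq\sup\{\|k(x,\cdot)-k(y,\cdot)\|_{\mathscr H}:\ x,y\in[-1,2]^d,\ |x-y|\le2h\},$$
so improvement requires
$$0<\|\tilde\mu(X)-\hat\mu(X)\|_{\mathscr H}\le2\omega(h). \tag{3}$$
Conditionally on the same event, and averaged over the $y_j$, the sample has a density bounded by one and supported in $[-1,2]^{dn}$. As $h\downarrow0$ we have $\omega(h)\downarrow0$, so the sets defined by (3) decrease to the empty set. Their conditional probabilities therefore tend to zero. The probability of improvement, averaged over the $y_j$, is at most $1-n!/n^n+o(1)$, which proves (ii). ∎

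### 4.2 Proof of Theorem 4(i)

Suppose that a direction $u$ and a number $t_0>0$ satisfy
$$\mathbb P^n\{S_{\mathbb P}(u)\ge t_0\}\ge q\quad\text{for all }\mathbb P\in\mathscr P_B. \tag{4}$$
By Proposition 1, it suffices to show that $t_0\le CT(J_q)$. Since $t_0\le Cn$, we may assume that $n$ is large.

Dilating the observations by a fixed factor $\ell$ multiplies $\|p\|_2^2$ by $\ell^{-d}$ and changes Sobolev norms by bounded factors. After rescaling $u$ and $t_0$ by a constant, we may therefore assume that $B=50e^4$ and that $u$ takes values in the unit ball of $H^s$. We use only distributions on $I=[0,1)^d$, and all $L^r$ norms in this subsection are taken over $I$.

We construct a prior under which $S_{\mathbb P}(u)$ has a small posterior median, however $u$ depends on the sample. This settles moderate $q$. A change of measure then handles $q$ close to one.

**Piecewise polynomials.** Partition $I$ into $N_l=2^{ld}$ dyadic cubes of level $l$. Let $V_l$ consist of the functions that are polynomials of degree at most $\lfloor s\rfloor$ on each cube. Let $\Pi_l$ be the orthogonal projection onto $V_l$, and put $u_l=\Pi_lu-\Pi_{l-1}u$.

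If $g$ is such a polynomial on a cube $Q$, and $A\subset Q$ has measure $|A|\ge|Q|/4$, then
$$\|g\|_{L^\infty(Q)}\le C|Q|^{-1}\|g\|_{L^1(A)}. \tag{5}$$
This follows by scaling and compactness, because a nonzero polynomial vanishes only on a null set. In particular, the $\Pi_l$ are uniformly bounded on $L^\infty$. As $u$ is continuous, $\Pi_lu\to u$ uniformly.

We also have
$$\sum_{l\ge0}N_l^{2\gamma}\|u-\Pi_lu\|_2^2\le C. \tag{6}$$
To see this, split $u$ at frequency $2^l$ and apply the Bramble–Hilbert lemma to the low-frequency part. This bounds $\|u-\Pi_lu\|_2^2$ by $C\int\min(1,2^{-l}|\omega|)^{2\lfloor s\rfloor+2}|u^\wedge(\omega)|^2d\omega$, where $u^\wedge$ is the Fourier transform. Multiply by $N_l^{2\gamma}=2^{2ls}$ and sum.

**Removing the finest scales.** Let $L$ be the least level with $N_L\ge n$. Let $n_Q$ be the number of observations in the level-$L$ cube $Q$, and put $M=\sum_Q\binom{n_Q}2$ and $\mathcal E=\{M\le Bn\}$. For $\mathbb P\in\mathscr P_B$ we have $\sum_Q\mathbb P(Q)^2\le B/n$. Hence $\mathbb EM\le Bn/2$ and
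$$\operatorname{Var}M\le n^2\sum_Q\mathbb P(Q)^2+n^3\sum_Q\mathbb P(Q)^3\le Cn^{3/2}.$$
Thus $\mathbb P^n(\mathcal E^c)\le Cn^{-1/2}$. On $\mathcal E$ we have $\sum_Q(n_Q+n\mathbb P(Q))^2\le Cn$. By Cauchy–Schwarz, (5) and (6), on $\mathcal E$ and simultaneously for all $\mathbb P\in\mathscr P_B$ on $I$,
$$|S_{\mathbb P}(u-\Pi_Lu)|\le C\sqrt n\sum_{l>L}\Big(\sum_Q\|u_l\|^2_{L^\infty(Q)}\Big)^{1/2}\le C\sqrt n\sum_{l>L}N_l^{1/2-\gamma}\le Cn^{1-\gamma}. \tag{7}$$

**The prior.** Fix $J=N_j\le n$ and write $T=T(J)$. No constant below depends on $J$. By (2), the bound in (7) is at most $C_1T$.

Take an orthonormal basis $\mathcal B_j$ of $V_j$, and orthonormal bases $\mathcal B_l$ of $V_l\ominus V_{l-1}$ for $j<l\le L$. As in Alpert (1993), choose them cube by cube. Each $e\in\mathcal B_l$ is then supported in one cube of level $\max(j,l-1)$, there are at most $C$ of them per cube, and $\|e\|_\infty\le CN_l^{1/2}$.

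Put $T'=\sum_{l=j}^LN_l^{1-\gamma}\asymp T$. For a small constant $a$, let $a_j=a$ and $a_l=a(N_l^{1-\gamma}/T')^{1/2}$ for $l>j$, so that $\sum_la_l^2\le2a^2$. On $V_L$ define
$$\|g\|_*\triangleq\sum_{l=j}^L\frac{N_l^{1/2}}{a_l}\sum_{e\in\mathcal B_l}|\langle g,e\rangle_{L^2}| .$$
For small $a$ we have $\|g\|_\infty\le\|g\|_*$.

Draw $f\in V_L$ with density $\pi(f)\propto\exp(-\|f\|_*)$, a prior of Besov type (Lassas et al., 2009). Let $\mathbb P_f$ have density $p_f=\exp(f)/Z_f$, where $Z_f=\int_I\exp(f)$, and draw $X$ from $\mathbb P_f^n$. The joint density is
$$\varrho(f,X)=\pi(f)\prod_ip_f(x_i).$$
In the rest of this subsection, $\Pr$ and $\mathbb E$ refer to this joint law.

Each $f(x)$ is a combination of independent standard Laplace variables, with coefficients $\beta_e$ satisfying $\sum_e\beta_e^2\le Ca^2$. For small $a$, therefore,
$$\mathbb E\exp(\lambda f(x))=\prod_e(1-\lambda^2\beta_e^2)^{-1}\le2\qquad(|\lambda|\le6).$$
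Jensen's inequality gives $Z_f^\lambda\le\int\exp(\lambda f)$ for $\lambda\notin(0,1)$. Together with Cauchy–Schwarz, this yields
$$\mathbb EZ_f\le2,\qquad\mathbb E\!\int p_f^{-1}\le2,\qquad\mathbb E\!\int p_f^2\le2,\qquad\mathbb E\!\int p_f^3\le2. \tag{8}$$

Let $v$ be $\Pi_Lu$ minus its smallest median under Lebesgue measure on $I$. It depends on $X$ only. Level $j$ contributes at most $CJ\|v\|_1$ to $\|v\|_*$. By (6) and Cauchy–Schwarz, the other levels contribute at most
$$C\sum_{l>j}a_l^{-1}N_l\|u_l\|_2\le C\sqrt{T'}\sum_{l>j}N_l^{(1-\gamma)/2}N_l^\gamma\|u_l\|_2\le CT'.$$
Consequently,
$$2\|v\|_*\le C_2(J\|v\|_1+T). \tag{9}$$

Write $S=S_{\mathbb P_f}(v)$ and $\sigma^2=n\operatorname{Var}_{\mathbb P_f}(v)$. Let $\partial$ denote differentiation with respect to $f$ in the direction $v$, with $X$ fixed. A median minimizes the $L^1$ distance to constants, so Cauchy–Schwarz gives
$$\|v\|_1\le\|v-\mathbb P_fv\|_1\le\frac{\sigma}{\sqrt n}\Big(\int p_f^{-1}\Big)^{1/2},\qquad\Big|\partial\!\int p_f^2\Big|=2\Big|\int p_f^2\,(v-\mathbb P_fv)\Big|\le\frac{2\sigma}{\sqrt n}\Big(\int p_f^3\Big)^{1/2}. \tag{10}$$

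The next lemma integrates by parts in the parameter, as in the van Trees inequality (Gill and Levit, 1995). Its test function solves the equation of Stein (1972) for the sign function.

**Lemma 6.** *Let $\chi(f)$ be either $1$ or $(B-\int p_f^2)_+$, and let $t>0$ depend on $X$ only. Almost surely on $\{v\ne0\}$, we have $\Pr(S=t\mid X)=0$ and*
$$\mathbb E[\chi\operatorname{sgn}(S-t)\mid X]\le\mathbb E\big[\Theta\,\{\chi\,(2\|v\|_*-t)+|\partial\chi|\}\,\big|\,X\big], \tag{11}$$
*where the random variable $\Theta$ satisfies $(\sigma+|S|+t)^{-1}\le\Theta\le2/\sigma$. On $\{v=0\}$, (11) holds with $\Theta=1/t$.*

**Proof.** The last claim is immediate. If $v\ne0$, then $v$ is not constant, so $\sigma>0$. Direct differentiation gives
$$\partial S=-\sigma^2,\qquad\partial(\sigma^2)=n\,\mathbb P_f(v-\mathbb P_fv)^3,\qquad\partial\log\varrho=S+R,$$
where $|R|\le\|v\|_*$ almost everywhere. In particular, $|\partial\sigma|\le\|v\|_\infty\sigma\le\|v\|_*\sigma$. Also, $S$ is strictly decreasing along lines parallel to $v$, so $\{f:S=t\}$ is a null set.

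Let $F(y)=e^{y^2/2}\int_{|y|}^\infty e^{-x^2/2}dx$. It satisfies $yF(y)-F'(y)=\operatorname{sgn}y$ for $y\ne0$. The Mills ratio bounds of Gordon (1941) and Birnbaum (1942) give
$$\max\Big\{\frac{|y|}{1+y^2},\frac1{1+|y|}\Big\}\le F(y)\le\min\Big\{2,\frac1{|y|}\Big\}.$$
Since $F+yF'=(1+y^2)F-|y|$, it follows that $0\le F+yF'\le F$.

Put $Y=(S-t)/\sigma$ and $\Theta=F(Y)/\sigma$, which has the stated bounds. Using $\partial Y=-\sigma-Y\partial\sigma/\sigma$, we obtain
$$\frac{\partial(\chi\Theta\varrho)}{\varrho}=\chi\operatorname{sgn}Y+\Theta\,\partial\chi+\chi\Theta\,(t+R)-\chi\,\{F(Y)+YF'(Y)\}\frac{\partial\sigma}{\sigma^2}. \tag{12}$$
The function $\chi\Theta\varrho$ is locally Lipschitz in $f$. By (8) and (10), it and its derivative are integrable in $f$ for almost every $X$. The derivative therefore integrates to zero. The last term of (12) is at most $\chi\Theta\|v\|_*$ in absolute value, and (11) follows. ∎

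**Bound for moderate $q$.** Put $t=t_0-C_1T$ and suppose that $t\ge2C_2T$. We take expectations in (11) with $\chi=(B-\int p_f^2)_+$. Note that $1\le\mathbb E\chi\le B$.

If $\chi(f)>0$, then $\mathbb P_f\in\mathscr P_B$, and (4) and (7) give $\Pr(S\ge t\mid f)\ge q-Cn^{-1/2}$. The left side of (11) thus has expectation at least $2q-1-Cn^{-1/2}$. By (8)–(10), the right side has expectation at most
$$CJ/\sqrt n-\tfrac t2\,\mathbb E[\chi\Theta].$$

To bound $\mathbb E[\chi\Theta]$ from below, note that $\sigma\le\sqrt n\|\Pi_Lu\|_\infty\le C\sqrt n$. Since $H^s$ has a bounded reproducing kernel, the supremum of $S_{\mathbb P_f}(\cdot)^2$ over its unit ball has expectation at most $Cn$ given $f$. Together with (7), this shows that $\Pr(|S|\le C\sqrt n\mid f)\ge1/2$ whenever $\chi(f)>0$. Hence $\mathbb E[\chi\Theta]\ge c/(\sqrt n+t)$.

We have proved that, for a constant $C_3\ge1$,
$$t\ge2C_2T\quad\Longrightarrow\quad\sqrt n\,(2q-1)+\min(t,\sqrt n)\le C_3J. \tag{13}$$
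With $J=1$ and $\sqrt n>C_3$, this gives $t_0\le CT(1)$. If $\sqrt n(2q-1)>C_3$, take instead the largest $J=N_j$ with $C_3J<\sqrt n(2q-1)$. The conclusion of (13) then fails, so $t_0\le CT(J)$. In either case, by (2),
$$t_0\le CT\big(1+\sqrt n\,(2q-1)\big). \tag{14}$$
This is the required bound when $z_q$ is at most any fixed constant, because then $2q-1\asymp z_q$.

**Bound for $q$ close to one.** We will tilt $\mathbb P_f$ slightly so as to raise the mean of $u$. Put
$$\bar v=v-\frac1n\sum_iv(x_i),\qquad w=\Pi_j\bar v .$$
On each cube $Q$ of level $j$, let $m_Q=\|w\|_{L^\infty(Q)}$ and $h=w/m_Q$, with $h=0$ if $m_Q=0$. Then $h\in V_j$ depends on $X$ only, and
$$|h|\le1,\qquad wh\ge0,\qquad\|h\|_*\le CJ,\qquad\|\bar v-w\|_2\le CJ^{-\gamma}.$$

The tilt would have little effect if $w$ were concentrated where $p_f$ is small. The next lemma uses smoothness to exclude this. Krieg and Sonnleitner (2024) use related coverings by good cubes.

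**Lemma 7.** *If $J$ exceeds a sufficiently large constant, then with probability at least $0.9$,*
$$\mathbb P_f(wh)\ge c\|w\|_1-CJ^{-\gamma}. \tag{15}$$

**Proof.** Let $A=\{x:f(x)\ge0\}$, and call a cube $Q$ *full* if $|A\cap Q|\ge|Q|/4$. At level $j$, the fractions $|A\cap Q|/|Q|$ are independent, and they have mean at least $1/2$ by symmetry. By Hoeffding's inequality, a cube of level $l\le j$ fails to be full with probability at most $\exp(-J/(8N_l))$.

For $l<j$, let $U_l$ be the union of the level-$l$ cubes that have a child which is not full. Put $\Xi=\sum_{l<j}|U_l|^{1/2}N_l^{-\gamma}$. Then
$$\mathbb E\,\Xi\le C\sum_{l<j}\exp\big(-J/(16N_{l+1})\big)N_l^{-\gamma}\le CJ^{-\gamma}.$$
By (8) and Markov's inequality, with probability at least $0.9$ the cube $I$ is full, $\Xi\le CJ^{-\gamma}$, and $Z_f\le50$. We work on this event.

Starting from $I$, subdivide a cube of level below $j$ whenever all its children are full. This produces a partition into full cubes, and its members of level $l<j$ lie in $U_l$. On a member $Q$ of level $l$, applying (5) to $\Pi_lw$ gives
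$$\|w\|_{L^1(Q)}\le C\|w\|_{L^1(A\cap Q)}+C\|w-\Pi_lw\|_{L^1(Q)}.$$
The function $w-\Pi_lw=\Pi_ju-\Pi_lu$ vanishes for $l=j$, and otherwise has $L^2$ norm at most $CN_l^{-\gamma}$. Summing over the partition,
$$\|w\|_1\le C\|w\|_{L^1(A)}+C\,\Xi .$$

For any $\eta>0$, we have $wh\ge2\eta|w|-\eta^2m_Q$ on each level-$j$ cube $Q$. By (5), $\sum_Q|Q|m_Q\le C\|w\|_1$. Therefore
$$\int_Awh\ge(c\eta-C\eta^2)\|w\|_1-C\eta J^{-\gamma}.$$
Choose $\eta$ to be a small constant. Since $p_f\ge1/50$ on $A$ and $wh\ge0$ everywhere, (15) follows. ∎

Let $\epsilon=KJ/n$, where the constant $K\ge1$ is chosen below, and assume $\sqrt n\le J\le n/K$. Let $\Omega$ be the set of pairs $(f,X)$ such that

- (a) $S\le2\|v\|_*$;
- (b) inequality (15) holds;
- (c) $\int p_f^2\le50$ and $X\in\mathcal E$;
- (d) $\varrho(f-\epsilon h,X)\le50\,\varrho(f,X)$.

Condition (a) is trivial when $v=0$. By Lemma 6 with $\chi=1$ and $t=2\|v\|_*$, it has probability at least $1/2$. Condition (c) fails with probability at most $0.04+Cn^{-1/2}$. Because $h$ depends on $X$ only, the ratio $\varrho(f-\epsilon h,X)/\varrho(f,X)$ has expectation one, so (d) fails with probability at most $0.02$. Thus $\Pr(\Omega)\ge1/4$ for large $n$.

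Since $\epsilon\le1$, we have $w(e^{\epsilon h}-1)\ge\epsilon wh/2$ and $|e^{\epsilon h}-1|\le2\epsilon$. Also $S=-n\mathbb P_f\bar v$ and $\|v\|_1\le\|\bar v\|_1\le\|w\|_1+CJ^{-\gamma}$. On $\Omega$, conditions (a)–(c), together with (2) and (9), give
$$n\,\mathbb P_f(\bar ve^{\epsilon h})\ge-S+\frac{KJ}2\,\mathbb P_f(wh)-2KJ\,\mathbb P_f|\bar v-w|\ge(cK-C)J\|w\|_1-CKT.$$
Here $c$ and $C$ do not depend on $K$. Fix $K$ so that $cK\ge C$, and put $f'=f+\epsilon h$. On $\Omega$,
$$S_{\mathbb P_{f'}}(v)=-n\,\frac{\mathbb P_f(\bar ve^{\epsilon h})}{\mathbb P_f(e^{\epsilon h})}\le CT,\qquad\int p_{f'}^2\le e^4\int p_f^2\le B.$$
By (7), it follows that on $\Omega$
$$\mathbb P_{f'}\in\mathscr P_B\quad\text{and}\quad S_{\mathbb P_{f'}}(u)\le C_4T. \tag{16}$$

It remains to bound the cost of the tilt. The triangle inequality for $\|\cdot\|_*$ and Hoeffding's lemma give
$$\frac{\varrho(f+\epsilon h,X)\,\varrho(f-\epsilon h,X)}{\varrho(f,X)^2}\ge\frac{e^{-2\epsilon\|h\|_*}}{\big(\mathbb P_fe^{\epsilon h}\cdot\mathbb P_fe^{-\epsilon h}\big)^n}\ge e^{-C\epsilon J-n\epsilon^2}\ge e^{-CJ^2/n}.$$
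By (d) and $J^2\ge n$, we get $\varrho(f',X)\ge4e^{-C_5J^2/n}\varrho(f,X)$ on $\Omega$ for a constant $C_5$.

The map $(f,X)\mapsto(f',X)$ is a bijection that preserves Lebesgue measure. The image of $\Omega$ therefore has probability at least $e^{-C_5J^2/n}$. By (16),
$$\sup_{\mathbb P\in\mathscr P_B}\mathbb P^n\{S_{\mathbb P}(u)\le C_4T(J)\}\ge e^{-C_5J^2/n}. \tag{17}$$

Finally, suppose $z_q\ge2^d\sqrt{2C_5}$. Take the largest $J=N_j$ not exceeding $\min\{n/K,\ z_q\sqrt{n/(2C_5)}\}$. For large $n$, we have $J\ge\sqrt n$ and $J\asymp J_q$. Since $1-q\le\frac12e^{-z_q^2/2}$, the right side of (17) exceeds $1-q$. Comparison with (4) gives $t_0\le C_4T(J)\le CT(J_q)$. Smaller values of $z_q$ are covered by (14). ∎

### 4.3 Proof of Theorem 4(ii)

We need the following Berry–Esseen bound, which is contained in Theorem 2.1 of Chen and Shao (2007).

**Theorem 8 (Chen and Shao).** *Let $x_1,\dots,x_n$ be independent, and let $\xi_i=g_i(x_i)$ be centered with $\sum_i\mathbb E\xi_i^2=1$. Put $\xi=\sum_i\xi_i$. Let $\Delta$ be a function of the sample, and let $\Delta_i$ be a function of the sample without $x_i$. Then*
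$$\sup_z|\Pr(\xi+\Delta\le z)-\Phi(z)|\le6.1\sum_i\mathbb E|\xi_i|^3+\mathbb E|\xi\Delta|+\sum_i\mathbb E|\xi_i(\Delta-\Delta_i)|.$$

Fix $\mathbb P\in\mathscr P_B$. Probabilities now refer to $\mathbb P^n$. By Proposition 1, it suffices to construct $u$ from the sample so that $S_{\mathbb P}(u)/\|u\|_{H^s}\ge cT(J_q)$ with probability at least $q$.

**Localized features.** Fix a smooth $b:\mathbb R^d\to[0,1]$ that equals one on $[0,1]^d$ and is supported in $(-1,2)^d$. For real $J\ge1$ and $\tau,\kappa\in\mathbb Z^d$, put
$$b_\tau(x)=b(J^{1/d}x-\tau),\qquad b_{\tau\kappa}(x)=b_\tau(x)\exp\!\Big(\tfrac{2\pi\sqrt{-1}}3\,\kappa^\top(J^{1/d}x-\tau)\Big).$$
At most $3^d$ of the $b_\tau$ are nonzero at any point, and $\sum_\tau b_\tau^2\ge1$. For $r\in\{0,s\}$,
$$\Big\|\sum_{\tau,\kappa}\theta_{\tau\kappa}b_{\tau\kappa}\Big\|_{H^r}^2\le CJ^{2r/d-1}\sum_{\tau,\kappa}(1+|\kappa|)^{2r}|\theta_{\tau\kappa}|^2. \tag{18}$$
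For integer $r$, this follows from bounded overlap, Leibniz's rule, and Parseval's identity on a cube of side three. Interpolation gives the general case. The dual form of (18) with $r=0$ is
$$\sum_{\tau,\kappa}|\mathbb Pb_{\tau\kappa}|^2\le C/J. \tag{19}$$

**Probability one.** We use the bump construction familiar from lower bounds for quadrature (Novak, 1988). Let $u$ be the sum of $b_\tau$ over the at most $n$ indices for which $J^{-1/d}(\tau+[0,1)^d)$ contains an observation. Then $u(x_i)\ge1$ for all $i$. If $J$ is a large constant multiple of $n$, then (18) gives $\mathbb Pu\le\sqrt B\|u\|_2\le1/2$ and $\|u\|_{H^s}\le Cn^\gamma$. On every sample, therefore,
$$S_{\mathbb P}(u)/\|u\|_{H^s}\ge cn^{1-\gamma}\ge cT(n). \tag{20}$$

**The general construction.** Let $J_0\le J\le n$ and $m=K_0n/J$, where $K_0\ge16$ and then $J_0$ are chosen as large constants. Let $\mathcal K$ be either $\{0\}$ or $\{\kappa:|\kappa|_\infty\le(n/J)^{1/d}\}$. Put
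$$w_\kappa=(1+|\kappa|)^{-s},\qquad W=\sum_{\kappa\in\mathcal K}w_\kappa,\qquad y_{\tau\kappa}=\sum_ib_{\tau\kappa}(x_i),\qquad\phi(y)=\frac y{\max(m,|y|)},$$
and define
$$u=\operatorname{Re}\sum_\tau\sum_{\kappa\in\mathcal K}w_\kappa\,\overline{\phi(y_{\tau\kappa})}\,b_{\tau\kappa}.$$
The sum has finitely many nonzero terms. By (18),
$$\|u\|_{H^s}^2\le CJ^{2\gamma-1}\Gamma,\qquad\Gamma\triangleq\sum_\tau\sum_{\kappa\in\mathcal K}|\phi(y_{\tau\kappa})|^2. \tag{21}$$

Let $\lambda_{\tau\kappa}=\mathbb Ey_{\tau\kappa}$, so that $|\lambda_{\tau\kappa}|\le\lambda_{\tau0}$. Call $\tau$ *light* if $\lambda_{\tau0}\le m/2$. Since $\phi(y)$ is the projection of $y/m$ onto the unit disc,
$$\Psi_\lambda(y)\triangleq\operatorname{Re}\big\{\overline{(\phi(y)-\phi(\lambda))}\,(y-\lambda)\big\}\ge0.$$
Let $u_0$ be the deterministic function obtained from $u$ by replacing each $y_{\tau\kappa}$ with $\lambda_{\tau\kappa}$. Then $\|u_0\|_\infty\le3^dW$. Discarding the nonnegative terms with $\tau$ not light,
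$$S_{\mathbb P}(u)\ge S_0+D,\qquad S_0\triangleq S_{\mathbb P}(u_0),\qquad D\triangleq\sum_{\tau\text{ light}}\sum_{\kappa\in\mathcal K}w_\kappa\Psi_{\lambda_{\tau\kappa}}(y_{\tau\kappa}).$$
The Jacobian of $\phi$ has norm at most $1/\max(m,|y|)$. For $|\lambda|\le m/2$, it follows that almost everywhere
$$|\nabla\Psi_\lambda(y)|\le\min\{4,\ 2|y-\lambda|/m\}. \tag{22}$$

**Bound on $\mathbb ED$.** By (19), the sum of $\lambda_{\tau0}$ over the indices that are not light is at most $(2/m)\sum_\tau\lambda_{\tau0}^2\le Cn/K_0\le n/2$. Hence $\sum_{\tau\text{ light}}n\mathbb Pb_\tau^2\ge n/2$.

The support of $b_\tau$ has probability at most $(3^dB/J)^{1/2}\le1/2$, so $|\mathbb Pb_{\tau\kappa}|^2\le\frac12\mathbb Pb_\tau^2$. The variance $v_{\tau\kappa}=\mathbb E|y_{\tau\kappa}-\lambda_{\tau\kappa}|^2$ therefore satisfies
$$\tfrac n2\,\mathbb Pb_\tau^2\le v_{\tau\kappa}\le\lambda_{\tau0}.$$

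Fix a light $\tau$ and drop the subscripts. The variable $y-\lambda$ is a sum of independent centered terms of modulus at most two, so $\mathbb E|y-\lambda|^4\le3v^2+4v$. When $|y-\lambda|\le m/2$, we have $\Psi_\lambda(y)=|y-\lambda|^2/m$. Since $v\le m/2$ and $m\ge16$,
$$\mathbb E\Psi_\lambda(y)\ge\frac1m\Big(v-\frac{4(3v^2+4v)}{m^2}\Big)\ge\frac v{2m}.$$
Summing gives
$$\mathbb ED\ge\frac{Wn}{8m}\ge cWJ. \tag{23}$$

**High probabilities.** Take the larger set $\mathcal K$. Then $|\mathcal K|\le Cn/J$ and $W\asymp\int_1^{2n/J}y^{-\gamma}dy=J^{\gamma-1}T(J)$. By (19),
$$\mathbb E\Gamma\le m^{-2}\big(Cn^2/J+3^dn|\mathcal K|\big)\le CJ.$$
Replacing one observation changes $S_0+D$ by at most $CW$, by (22). It changes $\Gamma$ by at most $C|\mathcal K|/m\le C$. By McDiarmid's inequality, each of the events $S_0+D\ge cWJ$ and $\Gamma\le CJ$ fails with probability at most $e^{-cJ^2/n}$. With (21), this gives
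$$\Pr\big\{S_{\mathbb P}(u)/\|u\|_{H^s}\ge cT(J)\big\}\ge1-2e^{-cJ^2/n}. \tag{24}$$

**Probabilities near $1/2$.** Suppose $\gamma>1$, so that $T(J)\asymp J^{1-\gamma}$, and take $\mathcal K=\{0\}$. On every sample, $\Gamma\le\sum_\tau y_{\tau0}/m\le CJ$, so $\|u\|_{H^s}\le CJ^\gamma$.

Let $y_\tau^{(i)}=y_{\tau0}-b_\tau(x_i)$, and let $D_i$ be $D$ computed from these sums. By (22),
$$|D-D_i|\le\frac2m\sum_{\tau\text{ light}}b_\tau(x_i)\big(|y_\tau^{(i)}-\lambda_{\tau0}|+1\big).$$
Given $x_i$, at most $3^d$ summands are nonzero, and each has second moment at most $Cm$. Thus $\sum_i\mathbb E(D-D_i)^2\le Cn/m\le CJ$. The Efron–Stein inequality gives $\operatorname{Var}D\le CJ$.

Put $V^2=\operatorname{Var}S_0\le Cn$ and $t=\mathbb ED/2\ge cJ$. If $V\le t/4$, then $S_0+D$ has standard deviation at most $t/2$ when $J_0$ is large. Chebyshev's inequality gives $\Pr(S_0+D\ge t)\ge3/4$.

If $V>t/4$, apply Theorem 8 with $\xi=S_0/V$, $\Delta=(D-\mathbb ED)/V$ and $\Delta_i=(D_i-\mathbb ED)/V$. The first error term is at most $C/V$, and the other two are at most $C\sqrt J/V$ by Cauchy–Schwarz. For large $J_0$,
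$$\Pr(S_0+D\ge t)\ge\Phi(t/V)-\frac{C\sqrt J}V\ge\frac12+\frac{t/10-C\sqrt J}V\ge\frac12+\frac{cJ}{\sqrt n}.$$
In both cases,
$$\Pr\big\{S_{\mathbb P}(u)/\|u\|_{H^s}\ge cT(J)\big\}\ge\min\Big\{\frac34,\ \frac12+\frac{cJ}{\sqrt n}\Big\}. \tag{25}$$

**Choice of $J$.** Let $K_1\ge\max(J_0,2)$ be a large constant. If $K_1J_q>n$, then $J_q\asymp n$ and (20) suffices. Otherwise take $J=K_1J_q\ge K_1\sqrt n\,z_q$, for which $T(J)\asymp T(J_q)$.

- If $q\ge3/4$, then $1-q\ge2e^{-Cz_q^2}$, so (24) gives probability at least $q$.
- If $q<3/4$ and $\gamma>1$, then $q-1/2\le z_q$, so (25) gives probability at least $q$.
- If $q<3/4$ and $\gamma\le1$, then $T(J_q)\le T(1)\le CT(J_{3/4})$, so the construction for $q=3/4$ suffices. ∎

## 5. Conclusion and Discussion

The empirical kernel mean can be beaten far more often than scalar shrinkage suggests. For non-atomic distributions, the unavoidable failure probability is $n!/n^n$, the chance that a sample visits each of $n$ tight clusters exactly once. The size of the gain is more constrained. The trade-off observed by Muandet et al. (2016) has a counterpart that binds every estimator when $s>d$, is logarithmic when $s=d$, and is absent, up to constants, when $s<d$.

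These are worst-case statements, and the least favorable distributions depend on $n$. The constants in Theorem 4 are not optimized and depend on the dimension, so we make no claim about the practical performance of the estimators. For the Gaussian kernel, Example 2 shows that $G_n(q)$ decays faster than every power of $n$ for fixed $q>1/2$. Its exact order remains open.

## References

B. K. Alpert. A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM J. Math. Anal.*, 24:246–262, 1993.

G. Biau and Y. G. Yatracos. On the shrinkage estimation of variance. *J. Soc. Française de Statistique*, 153(1), 2012.

Z. W. Birnbaum. An inequality for Mill's ratio. *Ann. Math. Statist.*, 13:245–246, 1942.

G. Blanchard, J.-B. Fermanian, and H. Marienwald. Estimation of multiple mean vectors in high dimension. arXiv:2403.15038, 2024.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

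L. H. Y. Chen and Q.-M. Shao. Normal approximation for nonlinear statistics using a concentration inequality approach. *Bernoulli*, 13:581–599, 2007.

R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79, 1995.

G. K. Golubev and B. Y. Levit. On the second order minimax estimation of distribution functions. *Math. Methods Statist.*, 5:1–31, 1996.

R. D. Gordon. Values of Mills' ratio of area to bounding ordinate and of the normal probability integral for large values of the argument. *Ann. Math. Statist.*, 12:364–366, 1941.

D. Krieg and M. Sonnleitner. Random points are optimal for the approximation of Sobolev functions. *IMA J. Numer. Anal.*, 44, 2024.

M. Lassas, E. Saksman, and S. Siltanen. Discretization-invariant Bayesian inversion and Besov space priors. *Inverse Probl. Imaging*, 3:87–122, 2009.

K. Muandet, B. Sriperumbudur, K. Fukumizu, A. Gretton, and B. Schölkopf. Kernel mean shrinkage estimators. *J. Mach. Learn. Res.*, 17, 2016. arXiv:1405.5505.

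E. Novak. *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Springer, 1988.

E. J. G. Pitman. The "closest" estimates of statistical parameters. *Proc. Cambridge Philos. Soc.*, 33:212–222, 1937.

P. K. Sen, T. Kubokawa, and A. K. Md. E. Saleh. The Stein paradox in the sense of the Pitman measure of closeness. *Ann. Statist.*, 17:1375–1386, 1989.

B. Sriperumbudur, K. Fukumizu, and G. Lanckriet. Universality, characteristic kernels and RKHS embedding of measures. *J. Mach. Learn. Res.*, 12:2389–2410, 2011.

C. Stein. A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. *Proc. Sixth Berkeley Symp.*, 2:583–602, 1972.

I. Tolstikhin, B. Sriperumbudur, and K. Muandet. Minimax estimation of kernel mean embeddings. *J. Mach. Learn. Res.*, 18, 2017.

B. L. Trippe, S. K. Deshpande, and T. Broderick. Confidently comparing estimates with the c-value. arXiv:2102.09705, 2022.

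S. Utpala and B. Sriperumbudur. Shrinkage estimation of higher order Bochner integrals. arXiv:2207.06357, 2022.
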